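# Budget-Sensitive Approximation Guarantees for Influence Maximization Under Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-$K$ influence maximization asks for at most $b$ seeds in an $n$-node network that maximize $F_K$, the sum of the $K$ largest weighted infection probabilities of non-seed nodes. Chakraborty, Ranu, Mantri and De showed that $H_K(S)=F_K(S)+\rho|S|$ is weakly submodular, which gives a guarantee with an additive loss. We strengthen their result for all diffusion models whose infection probabilities are monotone, submodular and zero without seeds.

Suppose that $\rho$ is at least every weighted infection probability of a non-seed. We determine the worst-case weak submodularity ratio of $H_K$ up to a constant factor, and we approximate the maximum of $H_K$ within $O(n^{4/19+\varepsilon})$. For $F_K$ itself we obtain a ratio $O(n^{\nu+\varepsilon})$, with an explicit exponent $\nu$ that is below $1/4$ unless $b=K=\sqrt n$. Both algorithms take time $n^{O(1/\varepsilon)}$. When $\min\{b,K\}\le\sqrt n$, we also approximate $F_K$ within $O(n^{1/4}\log n)$ in fixed polynomial time. This gives the same guarantee for Densest $k$-Subgraph with $k\le\sqrt n$. The algorithms use an oracle for infection probabilities, which sampling replaces under the independent cascade and linear threshold models.

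## KEYWORDS

influence maximization, weak submodularity, approximation algorithms, densest subgraph

## 1 INTRODUCTION

Classical influence maximization selects seeds so that a cascade reaches many nodes in expectation. Its objective is monotone and submodular, so greedy selection achieves a constant ratio [10]. A campaign that can serve only $K$ respondents has a different objective, because only its $K$ best prospects matter. Chakraborty, Ranu, Mantri and De [4] introduced this top-$K$ objective $F_K$ and showed that it need not be monotone or submodular. (The similarly named problem of [12] places capacities on individual users and is a different problem.)

The main theorem of [4], its Theorem 4, states that $H_K(S)=F_K(S)+\rho|S|$ is $\gamma^*$-weakly submodular, where

$$\gamma^*=\max\left\{\frac{q_{\min}p_{\min}}{\rho(p_{\min}+1)-q_{\min}+2(n-K)\rho p_{\max}},\ \frac{q_{\min}p_{\min}}{\rho+Kp_{\max}}\right\}.\tag{1}$$

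Here node weights lie between $q_{\min}$ and $q_{\max}<\rho$, and infection probabilities of non-seeds lie between $p_{\min}>0$ and $p_{\max}$. The distorted greedy algorithm [9] turns (1) into a lower bound on $F_K$. That bound can be negative, and we know of no published multiplicative guarantee for the problem.

The natural benchmark is Densest $k$-Subgraph (D$k$S), which reduces to maximizing $F_K$. On $N$ vertices, the best published ratios for D$k$S are $O(N^{1/4+\varepsilon})$ in time $N^{O(1/\varepsilon)}$ and $O(N^{1/4})$ in time $N^{O(\log N)}$, both due to Bhaskara et al. [2].

### 1.1 Our contributions

Our guarantees hold for submodular diffusion models (Definition 1). Those for $H_K$ require $\rho\ge a$, where $a$ bounds the weighted infection probabilities of non-seeds.

**Weak submodularity up to a constant factor.** We replace (1) by $\gamma=(1+\min\{K,n-K\}a/\rho)^{-1}$. This needs no lower bound on weights or probabilities, and it is optimal up to a constant factor (Theorem 3).

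**Exponents below 1/4.** We give a multiplicative guarantee for $F_K$ that benefits from any imbalance between $b$ and $K$ (Theorem 4). It yields the ratio $O(n^{4/19+\varepsilon})$ for $H_K$ at all budgets (Corollary 5). Here $4/19\approx0.211$, while any exponent below $0.2$ would improve on the exponent $1/4$ for D$k$S (Proposition 2).

**Removing $\varepsilon$.** If $\min\{b,K\}\le\sqrt n$, we approximate $F_K$ within $O(n^{1/4}\log n)$ by enumerating only three vertices (Theorem 6). Bhaskara et al. [2] asked whether the dependence of their running time on the number of enumerated vertices can be avoided. For the ratio $N^{1/4}$ and $k\le\sqrt N$, our result shows that it can, at the cost of one logarithm.

**Relation to earlier techniques.** We build on the log-density method of [2], which Chlamtáč, Dinitz and Makarychev [6] applied to unbalanced bipartite graphs for a different objective. Our join operation generalizes the "hair" and "backbone" steps of [2]. Passing to a subgraph of large minimum degree and accumulating small solutions are standard devices [2, 8]. The walk in Theorem 6 is related in spirit to Andersen's local growth process [1]. Proposition 2 adapts a reduction of Chen et al. [5].

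## 2 PRELIMINARIES

### 2.1 Information diffusion

Let $G=(V,E)$ be a directed graph without loops, with $n\ge2$ nodes and weights $q_u\ge0$. Let $p(u;S)$ be the probability that the seed set $S$ eventually infects $u$, and put $f_u(S)=q_up(u;S)$.

We use the live-edge forms of the two standard models [10], in which $u$ is infected when a path of live edges leads from $S$ to $u$.

1. **Independent cascade (IC).** Each edge $(v,u)$ is live independently with probability $p_{vu}$.
2. **Linear threshold (LT), with uniform random thresholds.** Each node $u$ independently keeps at most one incoming edge, choosing $(v,u)$ with probability $p_{vu}$.

### 2.2 Set functions

**Definition 1.** *Write $f(T\mid S)=f(S\cup T)-f(S)$. A monotone function $f$ is $\gamma$-weakly submodular [7, 9] if $\sum_{v\in T}f(v\mid S)\ge\gamma f(T\mid S)$ for all disjoint $S,T$. A diffusion model is submodular if every $p(u;\cdot)$ is monotone, submodular and zero on the empty set.*

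IC and LT are submodular models [10].

### 2.3 Our goal

An $\alpha$-approximation returns a feasible set whose value is at least $1/\alpha$ times the optimum. We seek such algorithms given an oracle for $p(u;S)$. Running time counts oracle calls and arithmetic operations. Proposition 7 removes the oracle for IC and LT.

## 3 MAXIMIZING INFLUENCE FOR TOP-K NODES

This section states the results, and Section 4 describes the algorithms. All proofs are in Appendix A.

### 3.1 Problem formulation

Given integers $1\le b,K\le n$, define

$$F_K(S)=\max_{I\subseteq V\setminus S,\ |I|\le K}\ \sum_{u\in I}f_u(S),\qquad H_K(S)=F_K(S)+\rho|S|.$$

Both are maximized subject to $|S|\le b$, and $\mathrm{OPT}$ denotes the maximum of $F_K$. With unit weights and $\rho=1$, the function $H_K$ counts the seeds as reached, as the classical objective does.

**Hardness of the objective.** D$k$S asks for $k\ge2$ vertices of an $N$-vertex graph that induce the most edges.

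**Proposition 2.** *Consider IC networks with unit weights.*

*(i) For every integer $R\ge1$, an $\alpha$-approximation for $F_K$ with $n=(R+1)N$, $b=k$ and $K=Rk$ gives a $12\alpha$-approximation for D$k$S.*

*(ii) Fix $\rho\ge1$ and $0<c<1$. A polynomial-time $O(n^c)$-approximation for $H_K$ gives a polynomial-time $O(N^{c/(1-c)})$-approximation for D$k$S.*

### 3.2 Characterization of $H_K(S)$

**Theorem 3.** *In a submodular model, suppose that $f_u(S)\le a$ whenever $u\notin S$, and that $\rho\ge a>0$. Then $H_K$ is monotone and $\gamma$-weakly submodular for*

$$\gamma=\left(1+\frac{a}{\rho}\min\{K,n-K\}\right)^{-1}.$$

*Conversely, for all $\rho\ge a>0$ and $K\le n-4$, there is an LT instance satisfying the hypothesis in which no value above $\big(1+\frac{a}{4\rho}\min\{K,n-K-3\}\big)^{-1}$ is valid.*

To compare with (1), take $a=q_{\max}p_{\max}$. The first term of (1) is at most $1/(1+2(n-K))\le\gamma$. For $q_{\max}\le1$, a normalization used in the proof of the second term, $\gamma$ exceeds that term by a factor of at least $\rho/(q_{\min}p_{\min})$.

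Even this value gives little through distorted greedy. For an optimal set $O$, the bound of [9] is $(1-e^{-\gamma})F_K(O)-e^{-\gamma}\rho|O|$. If $K\le n/2$, its first term is at most $\gamma Ka<\rho$, so the bound is negative once $|O|\ge3$. We therefore use a different algorithm.

### 3.3 Multiplicative guarantees

From now on, write

$$k=\min\{b,K\}=n^\beta,\qquad k'=\max\{b,K\}=n^\kappa.$$

**Theorem 4.** *Let $k\ge2$, and put*

$$j=\left\lfloor\frac{1-\kappa}{\beta}\right\rfloor+1,\qquad \nu=\min\left\{\frac{1-\kappa}{j},\ \frac{j\,\beta(1-\beta)}{j+\kappa-\beta}\right\}.\tag{2}$$

*For every fixed $\varepsilon\in(0,1]$, there is a deterministic $O(n^{\nu+\varepsilon})$-approximation for $F_K$ in submodular models that runs in time $n^{O(1/\varepsilon)}$.*

We always have $\nu\le\beta(1-\beta)\le1/4$, where $\beta(1-\beta)$ is the log-density exponent of [2]. The first inequality is strict when $b\ne K$. For example, $b=n^{1/2}$ and $K=n^{3/4}$ give $\nu=1/5$.

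If $b\le K$ and $bK=\Theta(n)$, the ratio is $O(\sqrt b\,n^\varepsilon)$. By Proposition 2(i), a ratio $b^{1/2-\delta}$ in this range would beat $N^{1/4}$ for D$k$S at $k=\sqrt N$, the barrier case identified in [2].

**Corollary 5.** *Under the hypotheses of Theorem 3, for all $b,K$ and every fixed $\varepsilon\in(0,1]$, there is a deterministic $O(n^{4/19+\varepsilon})$-approximation for $H_K$ that runs in time $n^{O(1/\varepsilon)}$.*

**Theorem 6.** *If $k\le\sqrt n$, there is a deterministic $O(n^{1/4}\log n)$-approximation for $F_K$ in submodular models that runs in time $n^{O(1)}$.*

The consequence for D$k$S follows from Proposition 2(i) with $R=1$. In that reduction the infection probabilities can be computed exactly.

**Proposition 7.** *Under IC or LT, Theorems 4 and 6 and Corollary 5 hold without an oracle, for randomized algorithms with polynomial overhead and failure probability at most $2^{-n}$.*

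## 4 DESIGN OF THE ALGORITHMS

### 4.1 Overview

Take two disjoint copies of $V$, called *sides*: the seeds $A$ and the targets $B$. We work with arbitrary monotone submodular functions $g_u:2^A\to\mathbb R_{\ge0}$, for $u\in B$, with $g_u(\emptyset)=0$. Put

$$g(S,I)=\sum_{u\in I}g_u(S),\qquad W(S)=\max_{|I|\le K}g(S,I),\qquad W^*=\max_{|S|\le b}W(S).$$

Give each seed measure $\mu(s)=1/b$ and each target measure $\mu(u)=1/K$. The *cost* of a pair $(S,I)$ is $\max\{\mu(S),\mu(I)\}$. Given $L>0$, the pair is *profitable* if its cost lies in $(0,1]$ and $g(S,I)$ is at least $L$ times its cost.

**Lemma 8.** *Let $\alpha\ge1$. Suppose that, for every family $(g_u)$ and every $L$, a procedure finds a profitable pair whenever $W^*\ge\alpha L$. Then polynomially many calls to it give an $O(\alpha)$-approximation for $F_K$.*

### 4.2 Examining a fractional set

A *fractional set* is a function $\phi$ from one side to $[0,1]$. We identify sets and vertices with their indicator functions, and write

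$$\mu(\phi)=\sum_z\phi(z)\mu(z),\qquad \bar\mu(\phi)=\max\{1,\mu(\phi)\}.$$

A nonnegative matrix $w$ on $A\times B$ is regarded as an undirected weighted graph. Its total weight is $\|w\|$, and $w(\phi,\psi)=\sum_{z,y}\phi(z)\psi(y)w(z,y)$.

For the analysis, fix an optimal pair $(S^*,I^*)$ and an ordering of $S^*$. Set $w^*(s,u)=g_u(s\mid S^*_{<s})$ on $S^*\times I^*$, and $w^*=0$ elsewhere. Then $\|w^*\|=W^*$. Finally, put

$$\ell=\lfloor\log_2n\rfloor+2,\qquad M=\ell L.$$

The next two procedures are deterministic, run in polynomial time, and do not know $w^*$. The first replaces the functions $g_u$ by a graph that has small degrees into $\phi$ and loses little of $w^*$.

**Lemma 9.** *Given a fractional set $\phi$, one can find either a profitable pair or a nonnegative matrix $w^\phi$ such that*

$$w^\phi(\phi,y)\le M\bar\mu(\phi)\mu(y)\ \text{ for all $y$ opposite to $\phi$},\qquad \|(w^*-w^\phi)_+\|\le M.\tag{3}$$

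The second certifies that the optimal weight leaving a small set is spread out.

**Lemma 10.** *Given a fractional set $\psi$, one can either find a profitable pair or certify that*

$$w^*(\psi,A\cup B)\le2M\bar\mu(\psi),\tag{4}$$

*and that, if $\mu(\psi)\le1$, every fractional set $\sigma\le\psi$ satisfies*

$$\sum_z\big(w^*(z,\sigma)-M\mu(z)\big)_+\le M\mu(\sigma).\tag{5}$$

To *examine* a fractional set is to run both procedures on it.

### 4.3 Generating fractional sets

**Joins.** For examined $\phi,\psi$ on opposite sides, define a fractional set on the side of $\phi$ by

$$(\phi\star\psi)(z)=\phi(z)\min\left\{1,\frac{w^\phi(z,\psi)}{M\mu(z)}\right\}.$$

By (3),

$$\mu(\phi\star\psi)\le w^\phi(\phi,\psi)/M\le\bar\mu(\phi)\mu(\psi).\tag{6}$$

**Stars.** Put $\tau=M/k'$. For a vertex $v$ with opposite side $Z$, its *star* is $\phi_v(z)=\min\{1,w^Z(z,v)/\tau\}$, for $z\in Z$. Since $\mu(z)\mu(v)=1/(kk')$ and $\bar\mu(Z)\le n/k$, inequality (3) gives

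$$\mu(\phi_v)\le n/k^2.\tag{7}$$

Let $U$ be the side with budget $k$ and $U'$ the other side, breaking a tie arbitrarily.

> **Algorithm 1: Search for a profitable pair.** Stop as soon as one is found.
>
> First examine $A$, $B$ and all singletons. Then run one of two searches.
>
> **Expression search (Theorem 4).** Form and examine every $\star$-expression with fewer than $2/\varepsilon$ leaves, where each leaf is a whole side or a singleton.
>
> **Walk search (Theorem 6).** Examine all stars. For every star $\phi$ on $U$, star $\psi$ on $U'$ and vertex $v\in U$, form and examine
> $$\chi_0=v,\quad\chi_1=\psi\star\chi_0,\quad\chi_2=\phi\star\chi_1,\quad\chi_3=\psi\star\chi_2,\quad\dots,\quad\chi_\ell.$$

The expression search gains from unequal budgets because it builds small sets on $U'$, the side of smaller measure, and uses them in place of singletons. The walk search reuses two stars, so additional steps require no further enumeration.

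## 5 CONCLUSION

For submodular diffusion models, we determined the weak submodularity ratio behind the method of [4] up to a constant factor and obtained multiplicative guarantees. The results are theoretical, and we have not optimized the polynomial running times. Two questions remain open: whether the exponent $4/19$ for $H_K$ can be lowered to $1/5$, and whether Theorem 6 extends to all $k>\sqrt n$.

## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Proposition 2

Let $m^*>0$ be the D$k$S optimum. For every vertex, create one source and $R$ sinks. Whenever $x$ and $y$ are adjacent, join the source of $x$ to every sink of $y$ with probability $p$. Set $b=k$ and $K=Rk$.

Let $X$ be the set of vertices whose sources lie in a seed set $S$, and let $d_X(y)$ count the neighbors of $y$ in $X$. A non-seed sink of $y$ has infection probability between $\frac12\min\{1,p\,d_X(y)\}$ and $p\,d_X(y)$. Non-seed sources are never infected.

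Let $Y$ consist of the $k$ vertices with the largest $d_X$. Then $X\cup Y$ induces at least $F_K(S)/(2pR)$ edges. Deleting minimum-degree vertices until $k$ remain keeps at least a fraction $\frac{k(k-1)}{2k(2k-1)}\ge\frac16$ of them. So $S$ yields $k$ vertices that induce at least $F_K(S)/(12pR)$ edges.

(i) Take $p=1/N$. Seeding the sources of an optimal subgraph shows that $\mathrm{OPT}\ge pRm^*$, which proves the claim.

(ii) An optimal subgraph contains a subgraph with $k_0\le k$ vertices and minimum degree at least $d=\lceil m^*/k\rceil$. Try all pairs $(k_0,d)$, using the construction with $k_0$ in place of $k$ and $p=1/d$. For the right pair, $\max H_K\ge Rk_0/2$.

Let $\alpha=O(((R+1)N)^c)$ be the assumed ratio. A sufficiently large $R=\Theta(N^{c/(1-c)})$ satisfies $R\ge4\rho\alpha$. The returned set then has $F_K(S)\ge Rk_0/(4\alpha)$. We thus find a set of at most $k$ vertices with at least $m^*/(48\alpha k)$ edges per vertex.

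Delete its edges and repeat, until no edges remain or the sizes of the sets found sum to at least $k/2$. While fewer than $m^*/2$ edges have been deleted, each new set has at least $m^*/(96\alpha k)$ edges per vertex. Hence the last set, or a union of an initial sequence of the sets with at most $k$ vertices in total, has $\Omega(m^*/\alpha)$ edges. Since $\alpha\le R$, the claim follows. ∎

### A.2 Proof of Theorem 3

Fix disjoint $S$ and $T\neq\emptyset$. Let $I$ attain $F_K(S)$, with $|I|=\min\{K,n-|S|\}$, and let $J$ attain $F_K(S\cup T)$. Put $h_v=H_K(v\mid S)$ and $h=\sum_{v\in T}h_v$.

Using the targets $I\setminus\{v\}$ for the seeds $S\cup\{v\}$ gives

$$h_v\ge\rho-\mathbf 1[v\in I]f_v(S)+\sum_{u\in I\setminus T}f_u(v\mid S)\ge0.$$

This proves monotonicity. Summing over $v$ and using submodularity, we get

$$h\ge\rho|T|+\sum_{u\in I\setminus T}f_u(S\cup T)-F_K(S).$$

Since $J\cap I\subseteq I\setminus T$, it follows that

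$$H_K(T\mid S)\le h+\sum_{u\in J\setminus I}f_u(S\cup T).\tag{8}$$

If $J\setminus I$ is nonempty, then $|I|=K$. Hence $|J\setminus I|\le\min\{K,n-K\}$.

Fix $u\in J\setminus I$ and $v\in T$. Insert $u$ into $I$ in place of $v$ if $v\in I$, and in place of any member otherwise. This gives

$$h_v\ge\rho-a+f_u(S\cup\{v\})\ge\frac\rho a f_u(S\cup\{v\}),$$

where the last step uses $f_u(S\cup\{v\})\le a\le\rho$. By subadditivity, $f_u(S\cup T)\le\sum_{v\in T}f_u(S\cup\{v\})\le ah/\rho$. Substituting in (8) proves the bound.

For the converse, let $r=\min\{K,n-K-3\}$ and give every node weight $a$. A node $s$ points to $K$ nodes, and two nodes $v_1,v_2$ both point to $r$ further nodes. All these edges have LT weight $1/2$, and all remaining nodes are isolated. For $S=\{s\}$ and $T=\{v_1,v_2\}$, we have $h=2\rho$ and $H_K(T\mid S)=2\rho+ra/2$. ∎

### A.3 Proofs of Lemmas 8–10

**Proof of Lemma 8.** Take $g_u(S)=f_u(S\setminus\{u\})$, so that $W^*\ge\mathrm{OPT}$. We may assume $W^*>0$. The best singleton estimates $W^*$ within a factor $b$. By trying $O(\log n)$ values, we may therefore assume $W^*/(4\alpha)\le L\le W^*/(2\alpha)$.

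Call the procedure repeatedly on the family $g_u(\cdot\mid S_0)$, where $S_0$ is the union of the seed sets found so far. Stop when the costs sum to at least $1/2$, which takes at most $b$ calls.

If a call fails, then $W^*-W(S_0)<\alpha L\le W^*/2$, and we use $S_0$. Otherwise we use the last pair if its cost is at least $1/2$, and the union of all the pairs if it is not. This choice is feasible and has value at least $L/2$, because the marginal gains telescope. In every case we obtain a feasible pair with $g(S,I)\ge W^*/(8\alpha)$.

It remains to separate seeds from targets. Order $S$ and put $c_{su}=g_u(s\mid S_{<s})$, so that $c_{uu}=0$. For every $S'\subseteq S$, submodularity gives

$$F_K(S')\ge\sum_{s\in S',\ u\in I\setminus S'}c_{su}.$$

For a uniformly random $S'\subseteq S$, the right side has expectation at least $g(S,I)/4$. The method of conditional expectations finds a set that attains this bound. ∎

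**Proof of Lemma 9.** For every $R\subseteq A$ and $u\in I^*$,

$$\sum_{s\in S^*}\big(w^*(s,u)-g_u(s\mid R)\big)_+\le g_u(R).\tag{9}$$

Indeed, $g_u(s\mid R\cup S^*_{<s})$ is at most both $w^*(s,u)$ and $g_u(s\mid R)$, and its sum over $s\in S^*$ is at least $g_u(S^*)-g_u(R)$.

For a fractional set $Y$ on $B$, let $R(Y)$ be the result of $b$ greedy steps for $\sum_uY(u)g_u$. If $W(R(Y))\ge L$, we have a profitable pair. Otherwise $\sum_uY(u)g_u(R(Y))\le L\bar\mu(Y)$. Every final marginal is at most the average greedy increment, so

$$\sum_uY(u)g_u(s\mid R(Y))\le L\bar\mu(Y)\mu(s)\qquad\text{for all }s\in A.\tag{10}$$

If $\phi$ lies on $B$, take $w^\phi(s,u)=g_u(s\mid R(\phi))$. Then (3) follows from (9) and (10).

If $\phi$ lies on $A$, start with $Y_1=B$. In round $i$, compute $R_i=R(Y_i)$ and stop if $\mu(Y_i)\le1$. Otherwise put

$$Y_{i+1}=\Big\{u\in Y_i:\ \sum_s\phi(s)g_u(s\mid R_i)>2L\bar\mu(\phi)\mu(u)\Big\}.$$

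By (10), $|Y_{i+1}|\le|Y_i|/2$. So the process stops in some round $r\le\ell-1$.

Let $R=\bigcup_iR_i$. Set $w^\phi(s,u)=g_u(s\mid R)$ for $u\notin Y_r$, and $w^\phi(s,u)=0$ for $u\in Y_r$. The first part of (3) follows from submodularity. By (9) and (10),

$$\|(w^*-w^\phi)_+\|\le g(R,I^*)+\sum_{s\in S^*}\sum_{u\in Y_r}g_u(s\mid R_r)\le rL+L\le M.\qquad∎$$

**Proof of Lemma 10.** First let $Z$ be an ordinary set on one side, with $\mu(Z)\le1$. We find a profitable pair or certify that

$$w^*(P,Q)\le M(\mu(P)+\mu(Q))\quad\text{for all }P\subseteq Z\text{ and all }Q\text{ on the opposite side}.\tag{11}$$

Put $(X,Y_1)=(Z,B)$ if $Z\subseteq A$, and $(X,Y_1)=(A,Z)$ otherwise. While $Y_i\ne\emptyset$, build $R_i\subseteq X$ from the empty set by adding elements whose marginal for $g(\cdot,Y_i)$ is at least $L/b$, until none remains. If $|R_i|$ reaches $b$ while $\mu(Y_i)\le1$, return the profitable pair $(R_i,Y_i)$. Thus we always have $\mu(R_i)\le1$ and $g(R_i,Y_i)\ge L\mu(R_i)$.

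Put $Y_{i+1}=\{u\in Y_i:g_u(R_i)>2L/K\}$. If $|Y_{i+1}|>|Y_i|/2$, then $g(R_i,Y_i)\ge L\mu(Y_i)$. The pair is then profitable, after we keep only its best $K$ targets if it has more.

If this never happens, $Y_i$ is empty after fewer than $\ell$ rounds. For $S\subseteq X$ and $I\subseteq Y_1$, submodularity then gives

$$w^*(S,I)\le g(S,I)\le\sum_i\ \sum_{u\in I\cap(Y_i\setminus Y_{i+1})}\Big(g_u(R_i)+\sum_{s\in S}g_u(s\mid R_i)\Big)\le2L\mu(I)+\ell L\mu(S).$$

This proves (11).

For a fractional $\psi$, put $\psi'=\psi/\bar\mu(\psi)$ and apply systematic sampling [11]. That is, place half-open intervals of lengths $\psi'(z)$ consecutively, and select those that meet a uniformly random translate of $\mathbb Z$. The resulting set has inclusion probabilities $\psi'$, measure at most one, and at most $n+1$ possible values. Run the procedure above on each value.

If no profitable pair is found, let $\sigma\le\psi'$. Thin the random set to have inclusion probabilities $\sigma$, and take expectations in (11). This gives

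$$w^*(\sigma,Q)\le M(\mu(\sigma)+\mu(Q)).$$

For (4), let $\sigma$ be the restriction of $\psi'$ to $S^*\cup I^*$, and let $Q$ be the opposite part of $S^*\cup I^*$. For (5), let $Q$ be the set of $z$ whose summand is positive. ∎

### A.4 Proof of Theorem 4

The setup that follows is shared with Theorem 6. Let $D\ge1$. Suppose, for a contradiction, that $W^*\ge4DM$ and that Algorithm 1 finds no profitable pair. Then (3)–(5) apply to every examined set. Once this is refuted, Lemma 8 gives the ratio $O(D\log n)$.

**The core.** Apply (5) to each singleton in $U\cap(S^*\cup I^*)$ and sum. Since $M\mu(z)=\tau$ on $U'$, replacing $w^*$ by $\min\{w^*,\tau\}$ loses weight at most $M$.

Next, repeatedly delete from $S^*\cup I^*$ any vertex $z$ whose remaining weighted degree is below $DM\mu(z)$. This loses at most $2DM$. We are left with a vertex set $C$, of measure at most one on each side, and a matrix $\omega$ supported on $C$, such that

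$$\omega\le\min\{w^*,\tau\},\qquad\|\omega\|\ge DM,\qquad\omega(z,C)\ge DM\mu(z)\quad(z\in C).\tag{12}$$

**Probes.** A *probe of type* $(x,\eta,\delta)$ is a random pair $(\phi,\pi)$ of fractional sets on a fixed side. In every outcome, $\phi$ is examined, $\mu(\phi)\le x$, $\pi\le\phi$, and $\pi$ is supported on $C$. In addition,

$$\mathbb E\,\pi(z)\le\eta\ \text{ for all }z,\qquad\mathbb E\,\omega(\pi,C)\ge(1-\delta)\eta\|\omega\|.$$

Probes occur only in the analysis. By (4) and (12), every probe with $\delta\le1/2$ satisfies

$$D\eta\le4\max\{1,x\}.\tag{13}$$

Let $(\phi,\pi)$ and $(\psi,\sigma)$ be independent probes on opposite sides, of types $(x,\eta,\delta)$ and $(x',\eta',\delta')$. Apply the inequality $st\ge s+t-1$, valid on $[0,1]^2$, to $\mathbb E\pi(z)/\eta$ and $\mathbb E\sigma(y)/\eta'$ on each edge $zy$. This gives

$$\mathbb E\,\omega(\pi,\sigma)\ge(1-\delta-\delta')\eta\eta'\|\omega\|.\tag{14}$$

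**Lemma 11.** *For two such probes, suppose that $x'\le1\le x$ and that $\phi\star\psi$ is always examined. Then there is $\pi'$ such that $(\phi\star\psi,\pi')$ is a probe of type*

$$\Big(xx',\ D\eta\eta',\ \delta+\delta'+\frac2{D\eta}\Big).$$

*Proof.* The measure bound is (6). Put $\omega'=\min\{\omega,w^\phi\}$. For $z\in C$ on the side of $\phi$, define

$$m(z)=\min\{M\mu(z),\omega'(z,\sigma)\},\qquad\pi'(z)=\frac{D\,\pi(z)m(z)}{\omega(z,C)}.$$

By (12), $\pi'\le\phi\star\psi$. Since $m(z)\le\omega(z,\sigma)$, independence gives $\mathbb E\pi'(z)\le D\eta\eta'$. Since $\pi\le1$,

$$\frac{\omega(\pi',C)}D=\sum_z\pi(z)m(z)\ge\omega(\pi,\sigma)-(\omega-\omega')(C,\sigma)-\sum_z\big(\omega(z,\sigma)-M\mu(z)\big)_+.$$

The first subtracted term has expectation at most $M\eta'$, by (3) and the independence of $\sigma$ from $\phi$. By (5), the second has expectation at most $M\,\mathbb E\mu(\sigma)\le M\eta'$. Now apply (14) and $M\le\|\omega\|/D$. ∎

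**Signatures.** Take $c=8/\varepsilon$ and $D=c\,n^{\nu+\varepsilon}$. A probe has *signature* $(\xi,\lambda)$ if $x=n^\xi$ and $D\eta\ge c\,n^\lambda$. By Lemma 11, signatures add under joins.

A whole side, with $\pi$ the indicator of its intersection with $C$, is a probe with $\eta=1$ and $\delta=0$. A uniformly random vertex $v\in C\cap U$, with $\pi=\mu(C\cap U)\mathbf 1_v$, is a probe of type $(1/k,1/k,0)$. These are our leaves:

| Leaf | $\xi$ | $\lambda$ |
|---|---|---|
| $U$ | $1-\beta$ | $\nu+\varepsilon$ |
| $U'$ | $1-\kappa$ | $\nu+\varepsilon$ |
| singleton in $U$ | $-\beta$ | $\nu+\varepsilon-\beta$ |

Call a join *admissible* if its first operand has $\xi,\lambda\ge0$ and its second has $\xi\le0$. An admissible join adds at most $2/c$ to the sum of the errors $\delta$. So an expression built by admissible joins from fewer than $2/\varepsilon$ independent leaves has $\delta\le1/2$, and all its outcomes are examined. Since $c>4$, we contradict (13) by constructing such an expression with

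$$\lambda\ge\max\{0,\xi\}.\tag{15}$$

If $\beta\le\varepsilon$, a singleton satisfies (15). Assume $\beta>\varepsilon$. The definition of $j$ gives

$$(j-1)\beta\le1-\kappa<j\beta\le1,$$

so $j+1<2/\varepsilon$. Both entries of the minimum in (2) are at least $(j-1)\beta/j$. This is immediate for the first entry. For the second,

$$j^2(1-\beta)-(j-1)(j+\kappa-\beta)\ge j^2(1-\beta)-(j-1)(j+1-j\beta)=1-j\beta\ge0.$$

Let $P_i$ be $U'$ joined successively with $i$ independent singletons. Its signature is

$$\big(1-\kappa-i\beta,\ (i+1)(\nu+\varepsilon)-i\beta\big).$$

Both coordinates are nonnegative for $i\le j-1$. Hence all the joins up to $P_j$ are admissible.

*Case 1: $\nu=(1-\kappa)/j$.* The probe $P_{j-1}$ has $\xi\ge0$ and $\lambda=\xi+j\varepsilon$, so it satisfies (15).

*Case 2: $\nu=\theta(1-\beta)$, where $\theta=j\beta/(j+\kappa-\beta)\in(0,1]$.* Define the *surplus* of a signature to be $\lambda-\theta\xi$. Surplus is additive, and each whole side has surplus at least $\varepsilon$. The probe $P_j$ has $\xi\in[-1,0)$ and surplus

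$$(j+1)\varepsilon+\theta\big[(j+1)(1-\beta)-(1-\kappa-j\beta)\big]-j\beta=(j+1)\varepsilon.$$

Start with $Y=P_j$. Take the whole side opposite to $Y$, and join independent copies of $Y$ to it for as long as $\xi\ge0$. Let the result be the new $Y$, and repeat.

Every probe in this process has $|\xi|\le1$ and surplus at least $\varepsilon$ times its number of leaves. In particular, $\xi\ge0$ implies $\lambda\ge0$, so every join is admissible.

Stop at the first probe with at least $1/\varepsilon$ leaves. It is either $P_j$ or the join of two probes with fewer than $1/\varepsilon$ leaves each, so it has fewer than $2/\varepsilon$ leaves. It satisfies $\lambda\ge1+\theta\xi\ge\max\{0,\xi\}$, which is (15).

The ratio is therefore $O(\varepsilon^{-1}n^{\nu+\varepsilon}\log n)$. Running the algorithm with $\varepsilon/2$ proves the theorem. ∎

### A.5 Proof of Corollary 5

For $b=1$, try all seeds. If $K\le b\,n^{4/19}$, take any $b$ seeds. Their value is at least $\rho b$, while the optimum is at most $\rho(b+K)$.

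In the remaining case, $\kappa-\beta>4/19$. We claim that $\nu\le4/19$. If not, the two entries of (2) give

$$\beta<\frac{15-4j}{19},\qquad\beta(1-\beta)>\frac{76+16/j}{361}.$$

- For $j=1$, the second inequality fails because $92/361>1/4$.
- For $j=2$, the first gives $\beta(1-\beta)<84/361$, contradicting the second.
- For $j\ge3$, the first gives $\beta(1-\beta)<48/361$, again contradicting the second.

Let $S$ be the output of Theorem 4, and extend it to a set $S'$ of size $b$. By monotonicity, $H_K(S')\ge\max\{F_K(S),\rho b\}$. Since $\max H_K\le\mathrm{OPT}+\rho b$, the corollary follows. ∎

### A.6 Proof of Theorem 6

Use the core and probes of Section A.4, now for the walk search, with

$$D=4n^{1/4},\qquad t=2n/k^2\ge2,\qquad\eta=D/k.$$

**Stars are probes.** Fix a side $Z$, put $\omega'=\min\{\omega,w^Z\}$, and choose $v$ uniformly from $C\setminus Z$. For $z\in C\cap Z$, define

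$$\pi(z)=\mu(C\setminus Z)\cdot\frac{\omega'(z,v)}\tau\cdot\frac{DM\mu(z)}{\omega(z,C)}.$$

By (12), $\pi\le\phi_v$. Since $M\mu(z)\mu(v)/\tau=1/k$, we have $\mathbb E\pi(z)=\eta\,\omega'(z,C)/\omega(z,C)$. Also $\|\omega-\omega'\|\le M\le\|\omega\|/D$. Together with (7), this shows that $(\phi_v,\pi)$ is a probe of type $(t,\eta,1/D)$.

**Two stars contain a dense part of the core.** Take independent star probes $(\phi,\pi)$ on $U$ and $(\psi,\sigma)$ on $U'$. Put $\tilde\omega=\min\{\omega,w^\phi,w^\psi\}$. By (3) and independence, each of $(\omega-w^\phi)_+$ and $(\omega-w^\psi)_+$ has expected value at most $\eta M$ at $(\pi,\sigma)$. So (14) gives

$$\mathbb E\,\tilde\omega(\pi,\sigma)\ge\eta M\big(\eta(D-2)-2\big)\ge\eta M\big(4\sqrt{2t}-2\big)>4\sqrt t\,\eta M.$$

Since $\mathbb E[\mu(\pi)+\mu(\sigma)]\le2\eta$, some outcome satisfies

$$\tilde\omega(\pi,\sigma)>2\sqrt t\,M\big(\mu(\pi)+\mu(\sigma)\big).\tag{16}$$

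Fix this outcome. Let $\zeta$ equal $\pi$ on $U$ and $\sigma$ on $U'$. Repeatedly set $\zeta(z)=0$ at any vertex with $\tilde\omega(z,\zeta)<2\sqrt t\,M\mu(z)$. Each such step preserves (16) for the two parts of $\zeta$. So the final support $J\subseteq C$ of $\zeta$ meets both sides, and

$$\tilde\omega(z,\zeta)\ge2\sqrt t\,M\mu(z)\qquad(z\in J).\tag{17}$$

**The walk grows inside $J$.** Consider the walk of Algorithm 1 for these two stars, started at a vertex of $J\cap U$. Let $\chi_i'$ be the restriction of $\chi_i$ to $J$, and put $h_i=\mu(\chi_i')$. Then $h_0=1/k$, and (6) gives $\mu(\chi_i)\le t^i/k$.

If $t^i\le k$, then (5) applies to $\chi_i'$. Together with (17), it gives

$$Mh_{i+1}\ge\sum_z\zeta(z)\min\{M\mu(z),\tilde\omega(z,\chi_i')\}\ge\tilde\omega(\zeta,\chi_i')-Mh_i\ge(2\sqrt t-1)Mh_i.$$

Thus $h_{i+1}\ge\sqrt t\,h_i$.

Let $i$ be the largest integer with $t^i\le k$. Then $i+1\le\ell$, and

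$$h_ih_{i+1}\ge t^{i+1/2}/k^2.$$

On the other hand, (12) and (4) give $Dh_r\le2\bar\mu(\chi_r)$ for every $r\le\ell$. Therefore

$$h_ih_{i+1}\le\frac{4t^{i+1}}{kD^2}.$$

The two bounds imply $D^2\le4k\sqrt t=4\sqrt{2n}$, which contradicts $D^2=16\sqrt n$.

The search examines $O(n^3\log n)$ fractional sets, each in polynomial time. Lemma 8 completes the proof. ∎

### A.7 Proof of Proposition 7

Let $r_u$ be the probability that $u$ has a live incoming edge. Since $q_up_{vu}\le F_K(\{v\})\le\mathrm{OPT}$ for each edge $(v,u)$, we have $q_ur_u\le n\,\mathrm{OPT}$.

If $r_u=0$, put $\hat f_u=0$. Otherwise draw $m$ live-edge graphs conditioned on $u$ having a live incoming edge. Under LT, this only rescales the choice made by $u$. Under IC, we first draw the index of the first live edge into $u$ and then draw the later edges independently.

For each graph, record the nodes other than $u$ that reach $u$, as in reverse sampling [3]. Let $\hat f_u(S)$ be $q_ur_u$ times the fraction of recorded sets that meet $S$. This function is monotone, submodular and zero on the empty set. Its mean is $f_u(S)$ whenever $u\notin S$.

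Let $\alpha\le n^{O(1)}$ be the ratio of the oracle algorithm, and put $\delta=1/(4n^2\alpha)$. Take $m=O(n/\delta^2)$ with a sufficiently large constant. By Hoeffding's inequality and a union bound over all $(u,S)$, with probability at least $1-2^{-n}$,

$$|\hat f_u(S)-f_u(S)|\le\delta n\,\mathrm{OPT}\qquad\text{whenever }u\notin S.$$

The top-$K$ objective of $(\hat f_u)$ then differs from $F_K$ by at most $\mathrm{OPT}/(4\alpha)$ on every set. Running the algorithm on $(\hat f_u)$ therefore gives true value at least $\mathrm{OPT}/(2\alpha)$. The same applies to the enumeration for $b=1$ in Corollary 5, and the extension to $b$ seeds there needs no evaluations. ∎
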